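# Weighted Reordering Buffer Simplified via Interval Covering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the offline weighted Reordering Buffer Management problem. A sequence of $n$ colored elements passes through a buffer that holds $k$ of them and may release them in any order. Each maximal run of color $c$ in the output costs $w_c$, and the total cost is to be minimized.

Im and Moseley gave a randomized $O(\log\log\log k\gamma)$-approximation, where $\gamma$ is the largest ratio between two weights. We give a short proof of a stronger statement: the problem has a deterministic polynomial-time $O(1)$-approximation for all $k$ and all weights. The proof turns a linear program with knapsack covering inequalities into an instance of covering demands on a line by intervals. Its only outside tool is the ellipsoid method.

## 1 Introduction

In the Reordering Buffer Management problem, $n$ colored elements enter a buffer of size $k$ in a given order. At each step one element leaves the buffer, and the next input element, if any, takes its place. Color $c$ has a weight $w_c\ge 0$, which is paid whenever the output begins a run of that color. We consider the offline problem, where the whole input is known and we seek the cheapest output sequence.

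Räcke, Sohler and Westermann [15] introduced the model. It describes settings such as a paint shop, where changing tasks is expensive and there is little room to hold work back. The problem is NP-hard even with unit weights [3, 11].

For unit weights, Avigdor-Elgrabli and Rabani [5] found the first constant approximation, and Im and Moseley [13] gave another. For general weights, Im and Moseley obtained the ratio $O(\log\log k\gamma)$ in [13] and $O(\log\log\log k\gamma)$ in [14], where $\gamma$ is the largest weight divided by the smallest. We know of no later improvement or simplification of the latter result. Its proof combines five switching rules, random sampling, a comparison between two buffer sizes, and two lemmas from [13]. It must also control dependencies between sampling events at different times, an argument that [14] defers to a full version.

**Results:** We prove the following theorem, which implies the main theorem of [14].

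**Theorem 1.** *There is a deterministic polynomial-time $4608$-approximation algorithm for the offline weighted Reordering Buffer Management problem, for every buffer size and all nonnegative rational weights.*

We have not optimized the constant. The proof uses no probability, keeps the buffer size fixed, and never compares the weights of two colors. It consists of five short lemmas, all proved here.

Several ingredients come from earlier work.

- From [14] we take the linear program over color blocks strengthened by knapsack covering inequalities, the division of time for each color by accumulated fractional cost, and the special treatment of a color that holds more than half of a time step. The inequalities originate with Carr et al. [9]. We need only their ordinary form, without the additional parameters of [14].
- Lemma 2 is a covering formulation of a charging argument used in [4, 5, 14]: an algorithm that starts a block late can still finish it.
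- Lemma 3 is the local-ratio algorithm of Bar-Noy et al. [8], measured against a fractional solution.
- Threshold rounding followed by geometric grouping of the residual covering problem is a familiar plan; see [7, 10].

Our contribution is the reduction to interval covering, and in particular Lemma 5.

**Related Work:** Online, every randomized algorithm has competitive ratio $\Omega(\log\log k)$ [1]. This is matched for unit weights [6], and $O((\log\log k\gamma)^2)$ is achievable for general weights [4]. Adamaszek et al. [2] study block devices, which remove all buffered elements of one color in a single step. They give an offline constant approximation for the number of such operations. Our reduction can be read as showing that, after threshold rounding, instantaneous removals of this kind are all that must be added.

**Organization:** Section 2 contains the linear program and two general lemmas. Section 3 explains the idea of the rounding. The algorithm is stated in Section 4 and analyzed in Section 5.

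## 2 Preliminaries

Write $[n]=\{1,\dots,n\}$ and $v^+=\max\{v,0\}$. We index time by the output steps $t\in[n]$. Let $A_c(t)$ be the number of elements of color $c$ among the first $\min\{n,t+k-1\}$ input elements, and put $A_c(0)=0$. A sequence of $n$ colors is a feasible output exactly when, for all $c$ and $t$, its first $t$ entries contain $c$ at most $A_c(t)$ times. For $t\ge2$, we say that $c$ *arrives* at step $t$ if $A_c(t)>A_c(t-1)$. At most one element arrives at each such step.

As in the integer program of [14], the first run is paid for. The version with a free first run reduces to this one. Try each first color and output it for as long as possible, which never hurts. What remains is an instance in which every run is paid for.

A *mark* is a pair $(c,f)$ with $f\in[n]$, and it costs $w_c$. For $t\in[n]$ define
$$\rho_{c,f}(t)=A_c(f)-(f-t)^+ .$$
This is the progress at time $t$ of a run of color $c$ that finishes at time $f$ having output all $A_c(f)$ available elements. Since $A_c$ grows by $0$ or $1$ at each step after the first,
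$$\rho_{c,f}(t)\le\min\{A_c(t),A_c(f)\},\qquad\text{and}\qquad \rho_{c,f}(t)\le\rho_{c,r}(t)\ \text{ if } t\le r\le f. \tag{1}$$

A *block* is a triple $b=(c,s,f)$ with $1\le s\le f\le n$, standing for a run of color $c$ on the steps $s,\dots,f$. We write $c(b),s(b),f(b)$ for its entries and $\rho_b$ for $\rho_{c,f}$. Our linear program has a variable $x_b\ge0$ for each block, called its *mass*. It minimizes $\sum_b w_{c(b)}x_b$ subject to
$$\sum_{b:\ s(b)\le t\le f(b)}x_b\le1\qquad\text{for all } t\in[n] \tag{2}$$
and to the inequalities below.

**Knapsack Covering Inequalities:** For every $t\in[n]$ and every choice of integers $z_c\ge0$ with $D:=t-\sum_c z_c>0$, we require
$$\sum_{b:\ s(b)\le t}\min\bigl\{D,\ (\rho_b(t)-z_{c(b)})^+\bigr\}\,x_b\ \ge\ D. \tag{3}$$
In words, if $z_c$ elements of each color $c$ are granted for free, the blocks must supply $D$ more by time $t$. Let $\mathsf{LP}$ be the optimal value of the program and $\mathsf{OPT}$ the cost of an optimal output.

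**Lemma 1.** *We have $\mathsf{LP}\le\mathsf{OPT}$, and the program can be solved in polynomial time.*

*Proof.* Give mass $1$ to each maximal run of an optimal output. Then (2) holds. Let $o_c$ count color $c$ in the first $t$ steps. If $o_c>0$, the last run $b$ of color $c$ that starts by time $t$ satisfies $o_c+(f(b)-t)^+\le A_c(f(b))$, that is, $o_c\le\rho_b(t)$. Since $\sum_c(o_c-z_c)=D$, we have $\sum_c\min\{D,(o_c-z_c)^+\}\ge D$, and (3) follows.

For fixed $x$, $t$ and $D$, the left side of (3) has the form $\sum_c\varphi_c(z_c)$. Its minimum subject to $\sum_c z_c=t-D$ is found by a dynamic program over the colors, whose state is the partial sum of the $z_c$. This gives a polynomial-time separation oracle, so the ellipsoid method [12] applies. ∎

**Two Useful Lemmas:** For a set $X$ of marks, let $w(X)$ be its total cost, and let $R^X_c(t)$ be the maximum of $0$ and all $\rho_{c,f}(t)$ with $(c,f)\in X$. We say that $X$ *covers* time $t$ if $\sum_c R^X_c(t)\ge t$. The runs described by the marks may overlap in time. The next lemma shows that this does no harm.

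**Lemma 2.** *Given a set $X$ of marks that covers every $t\in[n]$, we can construct in polynomial time a feasible output of cost at most $w(X)$.*

*Proof.* Suppose that steps $1,\dots,t-1$ have been filled, where $t\le n$, and that color $c$ has been used $o_c$ times. As $\sum_c o_c<t$, some mark $(c,f)\in X$ has $\rho_{c,f}(t)>o_c$. Output color $c$ until it has been used $A_c(f)$ times in total, and repeat.

At step $t+i$ of this run, the number of uses of $c$ is
$$o_c+1+i\le\min\{A_c(f),\ \rho_{c,f}(t)+i\}=\rho_{c,f}(t+i)\le A_c(t+i),$$
so the run is feasible. It costs at most $w_c$. The mark is never selected again, because $\rho_{c,f}\le A_c(f)$. ∎

In an *interval covering* instance, each item $j$ has a cost $w_j\ge0$, a positive integer size $h_j$, and a possibly empty interval of times $I_j$. Each time $t$ in a set $T\subseteq[n]$ has a positive integer demand $d_t$. A set of items $Y$ *satisfies* $t$ if $\sum_{j\in Y:\,t\in I_j}h_j\ge d_t$. It is *feasible* if it satisfies every $t\in T$.

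**Lemma 3** (after [8])**.** *Suppose that numbers $y_j\in[0,1]$ obey*
$$\sum_{j:\ t\in I_j}\min\{h_j,d_t\}\,y_j\ge 2d_t\qquad\text{for all }t\in T.$$
*Then we can find in polynomial time a feasible set $Y$ with $w(Y)\le4\,w\cdot y$.*

*Proof.* We use induction on the number of items of positive cost. Let $F$ be the set of items of cost zero. If $F$ is feasible, return it. This includes the base case, since the set of all items is feasible.

Otherwise, among the times that $F$ does not satisfy, let $t$ have the largest demand $d=d_t$. Put $u_j=\min\{h_j,d\}$ if $j\notin F$ and $t\in I_j$, and $u_j=0$ otherwise. Since $y_j\le1$, the items of $F$ contribute less than $d$ to the hypothesis at $t$. Hence $u\cdot y\ge d$.

Let $\lambda$ be the largest number with $w'=w-\lambda u\ge0$. Fewer items have positive cost under $w'$, so induction gives a feasible $Y$ with $w'(Y)\le4\,w'\cdot y$. Add $F$ to $Y$, and then delete items outside $F$ one at a time for as long as feasibility can be kept. This does not increase $w'(Y)$.

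We claim that $u(Y)\le4d$. For each $j\in Y$ with $u_j>0$, choose a time $t_j\in I_j$ that $Y\setminus\{j\}$ does not satisfy. Then $F$ does not satisfy it either, so $d_{t_j}\le d$. Consider those of these items with $t_j\le t$, and let $i$ be one with the latest $t_i$. The interval of any other such item $j$ contains $t_j$ and $t$, and hence $t_i$. These other items therefore have total size less than $d_{t_i}\le d$. Together with $i$, they contribute at most $2d$ to $u(Y)$. The items with $t_j>t$ are handled symmetrically, which proves the claim. Consequently
$$w(Y)=w'(Y)+\lambda u(Y)\le4\,w'\cdot y+4\lambda\,u\cdot y=4\,w\cdot y .$$
The recursion has at most one level per item, and each level multiplies the common denominator of the costs by at most one integer $u_j$. The running time is thus polynomial. ∎

## 3 Algorithm and Analysis Overview

This section is informal. By Lemma 2, we only need a cheap set of marks that covers all times. We first buy a mark of color $c$ whenever another $\epsilon$ of mass of that color has ended. These marks cut time into phases, separately for each color. At a time that is still uncovered, inequality (3) says that a constant fraction of the missing elements is supplied by blocks that end inside the current phases of their colors.

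Within a phase, we allow further marks only at the moments when the number of new elements of the color reaches a power of two. Each such mark supplies a fixed number of elements for the rest of the phase, so it behaves like an item of an interval covering instance. The supplies of marks of one color combine by a maximum, whereas sizes of items add. For distinct powers of two, these differ by less than a factor of two.

The obstacle is a block that is running at time $t$ but ends much later. We replace it by two marks, one for its beginning and one for the moment when half of its elements have arrived. If that moment has passed, the second mark is a good substitute. If not, the block still has long to run. It must then have begun with a large stock of elements, which the first mark captures, unless its color makes up most of the next arrivals. Only one color can do that, and we can afford to ignore its mass of at most $\epsilon$ in the current phase.

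## 4 Algorithm

Let $\epsilon=1/512$, and let $x$ be an optimal solution of the linear program.

**Phases.** Let $M_c(f)$ be the total mass of the blocks of color $c$ that end at or before $f$, with $M_c(0)=0$. Let $Z$ consist of the marks $(c,f)$ with $\lfloor M_c(f)/\epsilon\rfloor>\lfloor M_c(f-1)/\epsilon\rfloor$. Color $c$ receives at most $M_c(n)/\epsilon$ marks, so
$$w(Z)\le\mathsf{LP}/\epsilon. \tag{4}$$
A *phase* of $c$ is an interval $[\ell,r)$ between consecutive members of $\{0,n+1\}\cup\{f:(c,f)\in Z\}$. By construction,
$$\text{the blocks }(c,s,f)\text{ with }\ell<f<r\text{ have total mass less than }\epsilon. \tag{5}$$

Let $t\in[n]$ lie in the phase $[\ell,r)$ of $c$. A block $(c,s,f)$ with $s\le t$ is *old* at $t$ if $f\le\ell$, *inner* at $t$ if $\ell<f<r$, and *long* at $t$ if $f\ge r$. Color $c$ is *dominant* at $t$ if its long blocks have total mass greater than $1/2$. Long blocks contain step $t$, so by (2) at most one color is dominant at any time. Within a phase the set of long blocks only grows, so a dominant color remains dominant until its phase ends.

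**Demands.** With $t$ and $[\ell,r)$ as above, put
$$z_c(t)=\begin{cases}R^Z_c(t)&\text{if $c$ is dominant at $t$,}\\ A_c(\ell)&\text{otherwise,}\end{cases}\qquad\qquad D(t)=t-\sum_c z_c(t).$$
Either $\ell=0$ or $(c,\ell)\in Z$, so $A_c(\ell)\le z_c(t)\le R^Z_c(t)$. Let $T$ be the set of times that $Z$ does not cover. For $t\in T$,
$$D(t)>\sum_c\bigl(R^Z_c(t)-z_c(t)\bigr)\ge0. \tag{6}$$
Give each $t\in T$ the demand $d_t=2D(t)$.

**Items.** For a phase $[\ell,r)$ of $c$, write $P(u)=A_c(u)-A_c(\ell)$. For each $h\in\{1,2,4,\dots\}$ with $h\le P(r-1)$, create an item $j$ with size $h$, cost $w_c$, and
$$I_j=\{t\in[\ell,r):\ P(t)\ge h\text{ and $c$ is not dominant at }t\}.$$
This is an interval, because $P$ is nondecreasing and dominance persists to the end of the phase. The *mark of $j$* is $(c,f_j)$, where $f_j$ is the first time with $P(f_j)\ge h$.

**Algorithm:**

1. Solve the linear program and compute $Z$, the demands and the items.
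2. Use Lemma 3 to find a feasible set $Y$ of items.
3. Apply Lemma 2 to the set $X$ consisting of $Z$ and the marks of the items in $Y$.

## 5 Analysis

We first justify Step 3.

**Lemma 4.** *If $Y$ is feasible, then $X$ covers every time.*

*Proof.* Times outside $T$ are covered by $Z$. Let $t\in T$, and let $H_c$ be the total size of the items $j\in Y$ of color $c$ with $t\in I_j$. We show that $R^X_c(t)\ge z_c(t)+H_c/2$.

If $H_c=0$, this follows from $R^Z_c(t)\ge z_c(t)$. Otherwise $c$ is not dominant at $t$, and the items counted by $H_c$ come from a single phase $[\ell,r)$. Their sizes are distinct powers of two, so the largest item $j$ has $h_j\ge H_c/2$. As $f_j\le t$,
$$R^X_c(t)\ge A_c(f_j)\ge A_c(\ell)+h_j\ge z_c(t)+H_c/2 .$$
Summing over the colors and using $\sum_c H_c\ge2D(t)$ gives $\sum_c R^X_c(t)\ge t$. ∎

Next we construct the fractional solution needed in Step 2. For $v\ge1$, let $\langle v\rangle$ be the largest power of two not exceeding $v$, so that $\langle v\rangle>v/2$. Consider a phase $[\ell,r)$ of $c$ and a block $b=(c,s,f)$ with $\ell<f<r$ and $p:=P(f)\ge1$. Put $a=\max\{1,f-p+1\}$. Then $a\le f$ and $P(a)\ge p-(f-a)\ge1$. We say that $b$ *sponsors* the items of this phase with sizes
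$$\bigl\langle\lceil p/2\rceil\bigr\rangle\qquad\text{and}\qquad\langle P(a)\rangle ,$$
which may coincide. Other blocks sponsor nothing.

Let $y_j$ be $1/\epsilon$ times the total mass of the sponsors of $j$. By (5), $y_j\le1$. Each block sponsors at most two items, both of its own color, so
$$w\cdot y\le2\,\mathsf{LP}/\epsilon. \tag{7}$$

**Lemma 5.** *For every $t\in T$, we have $\sum_{j:\,t\in I_j}\min\{h_j,D(t)\}\,y_j\ge4D(t)$.*

*Proof.* Write $D=D(t)$ and $z_c=z_c(t)$. For each block with $s(b)\le t$, let
$$g_b=\min\{D,(\rho_b(t)-z_{c(b)})^+\}.$$
By (3), $\sum_b g_bx_b\ge D$. Old blocks have $g_b=0$.

Let $W=\{t+1,\dots,t+\lceil D/4\rceil\}$. Call a color *frequent* if it arrives at more than half of the steps of $W$. At most one color is frequent. We discard three groups of blocks from the sum.

* *Long blocks.* By (1), a long block of color $c$ has $\rho_b(t)\le\rho_{c,r}(t)\le R^Z_c(t)$, where $r$ ends the current phase of $c$. (The last phase has no long blocks.) So $g_b\le R^Z_c(t)-z_c$. This bound is zero if $c$ is dominant, and otherwise the long blocks of $c$ have mass at most $1/2$. By (6), long blocks contribute at most $D/2$ in total.
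* *Blocks with $f(b)>t$ and $g_b<D/4$.* By (2), they contribute at most $D/4$.
* *Inner blocks of a dominant or frequent color.* By (5), they contribute at most $2\epsilon D\le D/8$.

The remaining blocks with $g_b>0$ are inner and contribute at least $D/8$. We claim that each of them sponsors an item $j$ with $t\in I_j$ and $h_j\ge g_b/16$.

Let $b=(c,s,f)$ be such a block. Define $P$, $p$ and $a$ as above, using the phase $[\ell,r)$ of $c$ that contains $t$. Since $c$ is not dominant, $z_c=A_c(\ell)$, and an item $j$ of this phase has $t\in I_j$ whenever $h_j\le P(t)$. Moreover, by (1),
$$0<g_b\le\rho_b(t)-A_c(\ell)=p-(f-t)^+\le\min\{p,P(t)\}. \tag{8}$$
In particular $p\ge1$ and $a\le t$.

*Case 1: $P(t)\ge p/2$.* The sponsored size $\langle\lceil p/2\rceil\rangle$ is at most $P(t)$, and it exceeds $p/4\ge g_b/4$.

*Case 2: $P(t)<p/2$.* Then $f>t$. Since $b$ was not discarded, $g_b\ge D/4$. Using (8),
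$$f-t\ge p-P(t)>P(t)\ge g_b\ge D/4 .$$
Hence $W\subseteq(t,f]\subseteq(a,f]$. As $c$ is not frequent, it fails to arrive at $D/8$ or more of the $f-a$ steps in $(a,f]$. Therefore
$$P(a)\ge p-(f-a)+D/8>D/8 .$$
The sponsored size $\langle P(a)\rangle$ is at most $P(a)\le P(t)$, and it exceeds $D/16\ge g_b/16$.

This proves the claim. Since $g_b\le D$, the item found for $b$ has $\min\{h_j,D\}\ge g_b/16$. Summing over the remaining blocks gives
$$\sum_{j:\ t\in I_j}\min\{h_j,D\}\,y_j\ \ge\ \frac1\epsilon\cdot\frac1{16}\cdot\frac D8\ =\ 4D.\qquad∎$$

*Proof of Theorem 1.* Since $d_t=2D(t)$, Lemma 5 shows that $y$ meets the hypothesis of Lemma 3. By (7), Step 2 finds a feasible $Y$ with $w(Y)\le8\,\mathsf{LP}/\epsilon$. By Lemmas 4 and 2, Step 3 produces a feasible output. By (4) and Lemma 1, its cost is at most
$$w(Z)+w(Y)\le 9\,\mathsf{LP}/\epsilon\le4608\,\mathsf{OPT}.$$
There are polynomially many blocks and items, and every step is deterministic and takes polynomial time. ∎
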